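# A Short Proof That Lemke's Algorithm Finds Equilibria of Bounded Piecewise-Linear Analog Networks

Claude

*Autonomous unpublished manuscript*

**Why does complementary pivoting find an equilibrium of an analog network that may have no energy function? Miller and Zucker (1992) proved that it does so for arbitrary connections, gains, and biases, provided the amplifiers are continuous and piecewise-linear with bounded inputs. Their argument passes through auxiliary circuits, polymatrix games, and the theory of copositive-plus matrices. We give a direct proof. When each breakpoint of each amplifier is assigned one complementary pair of variables, the artificial variable of Lemke's algorithm merely lowers all amplifier inputs by a common amount. Since the amplifiers saturate, the breakpoint variables stay bounded, and this forces the algorithm to end at a solution. As in the original theorem, the equilibrium need not be stable, and no polynomial bound on the number of pivots is asserted.**

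## 1 Introduction

Which property of an analog network allows its equilibria to be found by pivoting? For the symmetric networks of Hopfield (1984) one can look for an equilibrium by descending an energy function, but without symmetry the trajectories may circle forever. Miller and Zucker (1992, Proposition 2) showed that the algorithm of Lemke (1965) nevertheless computes an equilibrium of every network of continuous piecewise-linear amplifiers with bounded inputs. Our purpose is to show that saturation of the amplifiers accounts for this result by itself.

The original proof has four stages. Each amplifier is replaced by a circuit of linear ones, and the enlarged network is identified with a polymatrix game. The payoffs are then shifted and the Kuhn–Tucker conditions written as a linear complementarity problem. Finally, the termination theorem for copositive-plus matrices is applied (Miller and Zucker 1991; see Eaves 1973 for another treatment of such games).

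The shortest alternative we know of in the literature is to recast the network as an affine variational inequality on a box and invoke a pivoting method for such problems (Eaves 1978; van der Laan and Talman 1989; Cao and Ferris 1996; Kim *et al.* 2018). This avoids the game. It still needs a reduction from piecewise-linear to affine data, multipliers for the constraints, and a starting procedure and termination theorem adapted to the constraint set. The proof below needs none of these. It applies Lemke's algorithm in its ordinary form, with an artificial column of ones, and obtains both correctness and termination from a single identity, equation 5.2.

The ingredients are known. Removing bounds by clipping an unconstrained variable is the idea of the *normal map* (Robinson 1992). Expanding a piecewise-linear function about its breakpoints is standard in circuit theory (Chua and Kang 1977), as is the passage from piecewise-linear equations to complementarity problems (van Bokhoven 1981; Stevens and Lin 1981; see also Eaves and Lemke 1981 and Griewank *et al.* 2015). Nozari and Cortés (2021) use that passage for threshold networks without saturation, while for saturating networks they obtain existence from Brouwer's theorem. The facts we need about Lemke's path are classical (Lemke 1965; Eaves 1971; Cottle *et al.* 1992, Section 4.4). What we add is the observation that, in the breakpoint formulation, the artificial variable acts *inside* the amplifiers, where it cannot disturb the bounds on their outputs.

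## 2 Overview of Paper

Section 3 states a boundedness criterion for the success of Lemke's algorithm. Section 4 defines the networks and expresses their equilibria through the fixed points of a bounded map. Section 5 verifies the criterion and concludes with the theorem of Miller and Zucker. Appendix A describes the algorithm and proves the criterion, degenerate cases included, so that the whole argument uses only elementary facts about polyhedra.

Appendix B is not needed for the theorem. It recovers the reduction of networks to polymatrix games, and shows that the same criterion also applies to the particular complementarity problem used by Miller and Zucker.

## 3 Linear Complementarity Problems

Write $s^+=\max(s,0)$, and let $e$ denote a vector of ones of whatever length is required. Given an $N\times N$ matrix $M$ and an $N$-vector $q$, consider the system

$$
w=q+Mz+\tau e,\qquad w,z\ge 0,\quad \tau\ge 0,\qquad w^\top z=0 \tag{3.1}
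$$

The *linear complementarity problem* asks for a solution in which the scalar $\tau$, called the *artificial variable*, is zero.

Lemke's algorithm begins with $z=0$ and $\tau$ large, and follows a path of solutions of 3.1. We always understand it to use exact arithmetic and the usual lexicographic rule for ties. It can fail only if the path leaves along a ray on which $z$ is unbounded. This gives the following criterion, proved in Appendix A.

**Boundedness criterion.** *If $z$ is bounded on the set of solutions of 3.1, then Lemke's algorithm reaches a solution with $\tau=0$ in finitely many pivots.*

## 4 Analog Networks as Fixed Point Problems

The networks under consideration are

$$
C_i\frac{du_i}{dt}=\sum_j T_{ij}\,g_j(u_j)-u_i/R_i+I_i,\qquad \alpha_i\le u_i\le\beta_i \tag{4.1}
$$

for $i=1,\dots,n$. Here $C_i,R_i>0$, the bounds $\alpha_i<\beta_i$ are finite, and the connections $T_{ij}$ and biases $I_i$ are arbitrary real numbers. The amplifier $g_i$ is any continuous function on $[\alpha_i,\beta_i]$ with finitely many linear pieces. It need not be monotone, and $T_{ii}$ need not vanish.

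A current that pushes a voltage against one of its bounds has no effect. Accordingly, a state $u$ is an *equilibrium* if for every $i$ the right side of 4.1 is zero, or is negative with $u_i=\alpha_i$, or is positive with $u_i=\beta_i$.

Extend each $g_i$ continuously to the real line by making it constant below $\alpha_i$ and above $\beta_i$, and put

$$
\Phi_i(x)=R_i\Big(I_i+\sum_j T_{ij}\,g_j(x_j)\Big) \tag{4.2}
$$

The map $\Phi$ is bounded on all of $\mathbb R^n$.

Suppose $x=\Phi(x)$, and *clip* $x$ by letting $u_i$ be the point of $[\alpha_i,\beta_i]$ nearest to $x_i$. Clipping changes no amplifier output, so $\Phi(u)=x$, and the right side of 4.1 equals $(x_i-u_i)/R_i$. This can be negative only if $u_i=\alpha_i$, and positive only if $u_i=\beta_i$. Hence *clipping a fixed point of $\Phi$ gives an equilibrium*.

Next let $\alpha_i=\theta_{i0}<\dots<\theta_{im_i}=\beta_i$ be the breakpoints of $g_i$, and let $a_{ik}$ be the slope of the extended function just to the right of $\theta_{ik}$ minus its slope just to the left. For every real $s$,

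$$
g_i(s)=g_i(\alpha_i)+\sum_k a_{ik}\,(s-\theta_{ik})^+ \tag{4.3}
$$

because both sides are continuous, agree for $s\le\alpha_i$, and have the same slope on every piece. Substituting 4.3 into 4.2 gives the factorization

$$
\Phi(x)=L(h(x)) \tag{4.4}
$$

where $h(x)$ has one component for each breakpoint and $L$ is affine:

$$
h_{ik}(x)=(x_i-\theta_{ik})^+,\qquad
L_i(z)=R_i\Big(I_i+\sum_j T_{ij}\Big[g_j(\alpha_j)+\sum_k a_{jk}z_{jk}\Big]\Big) \tag{4.5}
$$

## 5 Computing Equilibria

Assign a pair of variables $w_{ik},z_{ik}$ to each breakpoint, and consider

$$
w_{ik}=z_{ik}+\theta_{ik}-L_i(z)+\tau,\qquad w,z\ge 0,\quad\tau\ge 0,\qquad w^\top z=0 \tag{5.1}
$$

Since $L$ is affine this is an instance of 3.1, with $N$ equal to the total number of breakpoints.

Take any solution of 5.1 and set $x=L(z)$. The numbers $z_{ik}$ and $w_{ik}$ are nonnegative, at least one of them is zero, and $z_{ik}-w_{ik}=x_i-\tau-\theta_{ik}$. Therefore $z_{ik}=(x_i-\tau-\theta_{ik})^+$, that is, $z=h(x-\tau e)$. Applying $L$ and using 4.4, we obtain

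$$
x=\Phi(x-\tau e) \tag{5.2}
$$

Thus $x$ lies in the range of the bounded map $\Phi$, whatever the value of $\tau$. Since $\tau\ge0$, it follows that

$$
0\le z_{ik}\le(\sup\Phi_i-\theta_{ik})^+
$$

By the boundedness criterion, Lemke's algorithm ends with $\tau=0$. Equation 5.2 then reads $x=\Phi(x)$, so clipping $x$ gives an equilibrium. We have proved the theorem of Miller and Zucker:

**Proposition 1.** *Let 4.1 be a network of continuous piecewise-linear amplifiers with bounded inputs, with any connections, gains, and biases. Lemke's algorithm applied to 5.1 stops after finitely many pivots at a solution with $\tau=0$, and clipping $L(z)$ gives an equilibrium of the network.*

No nondegeneracy assumption on the network has been made. For $n$ linear amplifiers, 5.1 has $2n$ complementary pairs, compared with $3n$ in the formulation by games.

## 6 Appendix A: Lemke's Algorithm

Here we give the classical path argument that establishes the boundedness criterion. If $q\ge0$, the algorithm returns $w=q$, $z=0$, $\tau=0$ at once. Assume, then, that $q$ has a negative component.

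Ties are resolved by replacing $q$ with $q+(\epsilon,\epsilon^2,\dots,\epsilon^N)^\top$ (Charnes 1952). Let $P$ be the polyhedron of nonnegative solutions $(w,z,\tau)$ of the $N$ perturbed linear equations in 3.1. For any basis, each basic variable is a polynomial in $\epsilon$. This polynomial is not identically zero, since its nonconstant coefficients form a row of the inverse of the basis matrix. There are finitely many bases, so for all sufficiently small $\epsilon>0$ every such polynomial has a fixed nonzero sign. Consequently exactly $N+1$ variables vanish at each vertex of $P$, and the edges at that vertex are obtained by raising one of them while holding the other $N$ at zero. The feasible bases, and the pivots between them, are the same for all small $\epsilon$. They are computed by comparing coefficients lexicographically, without giving $\epsilon$ a value.

Call a vertex or edge *complementary* if $w^\top z=0$ throughout it. At a complementary vertex with $\tau>0$, the $N+1$ vanishing variables include a member of each of the $N$ pairs $(w_r,z_r)$, so exactly one pair vanishes entirely. Raising either member of this pair preserves complementarity. Raising any other vanishing variable destroys it, because its partner is positive. Hence exactly two complementary edges meet at such a vertex.

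The points of $P$ with $z=0$ form an unbounded complementary edge, the *starting ray*, at whose vertex $\tau>0$. Lemke's algorithm arrives at this vertex along the ray. As long as $\tau>0$, it leaves its current vertex by the complementary edge other than the one by which it arrived. No vertex is visited twice, since the first vertex to be revisited would need a third complementary edge. So after finitely many pivots the algorithm either reaches a vertex with $\tau=0$ or leaves along an unbounded edge different from the starting ray.

Suppose the latter occurs, and let $(\Delta w,\Delta z,\Delta\tau)$ be the direction of that edge. It is nonnegative and nonzero, does not depend on $\epsilon$, and satisfies

$$
\Delta w=M\,\Delta z+\Delta\tau\, e \tag{6.1}
$$

Letting $\epsilon\to0$ gives a half-line of solutions of 3.1 with this direction, so the boundedness hypothesis forces $\Delta z=0$. Then $\Delta w=\Delta\tau\,e$, and $\Delta\tau>0$ because the direction is nonzero. Every component of $w$ is therefore positive on the edge beyond its vertex, and complementarity gives $z=0$ there. The edge is thus the starting ray, a contradiction.

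The algorithm therefore stops at a complementary vertex with $\tau=0$. Letting $\epsilon\to0$ in the final basic solution preserves nonnegativity and complementarity, and gives the required solution of 3.1.

## 7 Appendix B: Polymatrix Games

Miller and Zucker also reduce network equilibria to equilibria of polymatrix games (their Proposition 1). Following Eaves (1973), they allow a player's payoff to be a sum of bilinear terms shared with the other players, a linear term, and a concave quadratic in the player's own mixed strategy. Such a reduction follows quickly from 4.4.

Assume, as they do, that $T_{ii}=0$, and let $\gamma=1+\max_i\beta_i$. Introduce a player with two pure strategies for each breakpoint $(i,k)$. If this player uses the first strategy with probability $p_{ik}$, put $z_{ik}=(\gamma-\theta_{ik})p_{ik}$, and let the player's payoff be

$$
z_{ik}\,\big(L_i(z)-\theta_{ik}\big)-\tfrac12 z_{ik}^2 \tag{7.1}
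$$

Since $L_i$ is affine and does not involve $z_{ik}$, this payoff has the permitted form. With $x=L(z)$, the best reply is the point of $[0,\gamma-\theta_{ik}]$ nearest to $x_i-\theta_{ik}$, namely $(\min(x_i,\gamma)-\theta_{ik})^+$. At a Nash equilibrium, then, $z=h(x')$ with $x'_i=\min(x_i,\gamma)$. Every amplifier is constant above $\gamma$, so $x=\Phi(x')=\Phi(x)$, and clipping $x$ gives an equilibrium. This proves

**Proposition 2.** *For networks 4.1 with rational data and $T_{ii}=0$, finding an equilibrium reduces in polynomial time to finding a Nash equilibrium of a polymatrix game, in the above sense, with one two-strategy player per breakpoint.*

Finally, the boundedness criterion can replace the copositive-plus theory for Miller and Zucker's own complementarity problem (their equation 6.3). Let $i$ now index players and $\lambda$ their pure strategies. With the artificial variable included, that problem is

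$$
\begin{aligned}
0\le p_{i\lambda}\ &\perp\ K_{i\lambda}(p)-y_i+\tau\ \ge 0\\
0\le y_i\ &\perp\ \textstyle\sum_\lambda p_{i\lambda}-1+\tau\ \ge 0
\end{aligned} \tag{7.2}
$$

where $\perp$ means that the product of the two quantities vanishes. The affine map $K$ is the negative of the payoff gradient, and their shift of the payoffs makes it strictly positive for $p\ge0$.

If $p_{i\lambda}>0$, the first line gives $y_i>0$. If $y_i>0$, the second gives $\sum_\lambda p_{i\lambda}+\tau=1$. Hence every $p_{i\lambda}$ is at most $1$, and every positive $y_i$ is at most $K_{i\lambda}(p)+1$. So $z=(p,y)$ is bounded, and Lemke's algorithm solves this formulation as well.
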